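\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bs}{b^\star}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\lin}{\mathcal L}
\newcommand{\PS}{\mathcal P_2(S)}
\newcommand{\curv}{\mathrm{curv}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Barycenters at corners of Alexandrov spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The statistical theory of barycenters in Alexandrov spaces relies on a linearization principle: seen from a barycenter, the data lie in a Hilbert subspace of the tangent cone. We show that this principle fails, even in compact spaces, and we determine what replaces it. We construct a compact space of nonnegative curvature in which no tangent cone is separable and no logarithm map is Borel. This answers questions of Ohta and of Le Gouic, Paris, Rigollet and Stromme. In this space, a barycenter can sit at a point whose tangent cone contains no line. We then prove that, in every Polish geodesic space with curvature bounded below, the logarithms of a sample at a barycenter consist of a centered Hilbert component and of pairwise orthogonal residuals. Every compactly supported law of these two components occurs. In nonnegative curvature, this structure gives an almost sure lower bound on the error of the empirical barycenter. The bound is asymptotically attained, and it implies that the mean squared error is at least $\sigma^2/n$ for every distribution and every $n$.
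\end{abstract}

\maketitle

\section{Introduction}

Most of what is known about averages on curved spaces comes from linearization. The data are lifted to the tangent space at the population mean, where the classical theory of sums takes over.

Let us recall what this theory provides. If $X,X_1,\dots,X_n$ are independent and identically distributed (i.i.d.) in a separable Hilbert space, with finite variance $\sigma^2$, then their average $\bar X$ satisfies
\begin{equation}\label{eq:hilbert}
\E\|\bar X-\E X\|^2=\frac{\sigma^2}{n},
\qquad
n\|\bar X-\E X\|^2\longrightarrow\|G\|^2\quad\text{in law},
\end{equation}
where $G$ is a centered Gaussian vector with the covariance of $X$.

On a metric space with curvature bounded below, the tangent space is only a cone, and it may be far from linear. One still expects the data to occupy a linear piece of this cone: their logarithms at a barycenter must balance, so each of them should have an opposite. There is, however, a second way for a continuum of vectors to balance, which is to be pairwise orthogonal. We show that this second mechanism occurs in compact spaces, that it adds a deterministic term to the limit in \eqref{eq:hilbert}, and that there is no third one.

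\subsection{Barycenters and their tangent cones}

Let $(S,d)$ be a Polish geodesic space with $\curv(S)\ge\kappa$ in the sense of Alexandrov, and let $\PS$ be the set of Borel probability measures on $S$ with a finite second moment. For $P\in\PS$, put
\[
F_P(b)=\int d^2(b,x)\ud P(x).
\]
A minimizer $\bs$ of $F_P$ is a \emph{barycenter} of $P$, and $\sigma^2=F_P(\bs)$ is the variance. Throughout, $X,X_1,\dots,X_n$ are i.i.d.\ with law $P$, the empirical measure is $P_n$, and $b_n$ is a measurable choice of barycenter of $P_n$, assumed to exist whenever it is mentioned. We write $T_pS$ for the tangent cone at $p$, $\log_p$ for the logarithm map, and $\lin_pS$ for the set of tangent vectors that have an opposite.

On Riemannian manifolds, linearization leads to central limit theorems \cite{BP}. In Alexandrov spaces of possibly infinite dimension, rates of convergence for $b_n$ were obtained in \cite{ACLP}. Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} then proved the dimension-free bound $\E d^2(b_n,\bs)\le 4\sigma^2/(k^2n)$ when their \emph{hugging function} is bounded below by $k>0$. For spaces with curvature bounded above, see \cite{BS,BBS}.

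The geometric input of \cite{LPRS} is the flatness of the data at a barycenter. Yokota \cite{Yok} proved flatness for measures with separable support in the tangent cone, and Ohta \cite{Oht} used it to develop the theory of barycenters under a lower curvature bound. Ohta asked whether the tangent cones of a proper space are separable. The question is raised again in \cite[Remark~6]{LPRS}, together with that of the Borel measurability of $\log_p$. Flatness is nevertheless stated in \cite[Theorem~7(3)]{LPRS} with no separability assumption: $\log_{\bs}(\supp P)$ is asserted to lie in a subset of $T_{\bs}S$ that is a Hilbert space. (Our numbering follows the arXiv version of \cite{LPRS}.)

In finite dimension, all tangent cones are proper and a dense set of points have a Euclidean tangent cone \cite{BGP}. In infinite dimension, Halbeisen \cite{Hal} showed that tangent cones need not be length spaces.

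\subsection{Overview of the results}

Our first result answers both questions in the negative, at every point of one space.

\begin{thm}\label{thm:example}
There is a compact geodesic space $\D$ with $\curv(\D)\ge0$ and the following properties.
\begin{enumerate}[label=\rm(\arabic*)]
\item For every $p\in\D$, the cone $T_p\D$ is not separable and is not a Hilbert space, and no version of $\log_p$ is Borel measurable.
\item There is a probability measure $P$ on $\D$, with infinite support and unique barycenter $\bs$, such that
\[
F_P(b)-F_P(\bs)\ge\tfrac{33}{34}\,d^2(b,\bs)\qquad\text{for all }b\in\D,
\]
the vectors $\log_{\bs}(x)$, $x\in\supp P$, are orthonormal, and $T_{\bs}\D$ contains no isometric copy of $\R$.
\end{enumerate}
\end{thm}

Part (2) shows that \cite[Theorem~7(3)]{LPRS} does not hold in the stated generality, even after discarding a $P$-null set. That statement is deduced from \cite{LeG}, which concerns the support of the law of $\log_{\bs}(X)$. In our example, every ball of radius $1/2$ is null for this law, so that this support is empty. The rates of convergence in \cite{LPRS} are not affected; see Theorem~\ref{thm:criteria}.

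The next theorem is the correct form of the linearization principle. It requires no assumption beyond the curvature bound.

\begin{thm}[Structure at a barycenter]\label{thm:structure}
Suppose that $\curv(S)\ge\kappa$ for some $\kappa\in\R$, and let $\bs$ be a barycenter of $P\in\PS$. There are a separable Hilbert space $H\subset\lin_{\bs}S$, with origin at the tip, and a measurable map $h\colon S\to H$ with $\int h\ud P=0$, such that the following holds with $a(x)=\|\log_{\bs}(x)-h(x)\|$.
\begin{enumerate}[label=\rm(\arabic*)]
\item For every $w\in T_{\bs}S$, the function $\la\cdot,w\ra$ is linear on $H$, and
\[
\la\log_{\bs}(x),w\ra=\la h(x),w\ra\qquad\text{for $P$-almost every }x.
\]
\item Almost surely, for all $i$ and $j$,
\begin{equation}\label{eq:gram}
\la\log_{\bs}(X_i),\log_{\bs}(X_j)\ra=\la h(X_i),h(X_j)\ra+a^2(X_i)\,\mathbf 1_{\{i=j\}}.
\end{equation}
\item The following are equivalent: {\rm(i)} $a(X)=0$ almost surely; {\rm(ii)} $\log_{\bs}(X)\in\lin_{\bs}S$ almost surely; {\rm(iii)} $\log_{\bs}(X)$ lies almost surely in a fixed separable subset of $T_{\bs}S$.
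\end{enumerate}
\end{thm}

We call $a$ the \emph{residual} and put $\tau^2=\int a^2\ud P$, so that $\sigma^2=\int\|h\|^2\ud P+\tau^2$. By part (3), the separability assumption in Yokota's theorem is necessary as well as sufficient. Formula \eqref{eq:gram} has the shape of the Dovbysh--Sudakov representation of exchangeable positive semidefinite arrays \cite{DS}. Here, however, the bracket of a tangent cone is not positive semidefinite in general, and $H$ is found inside the cone itself.

The residual is invisible to every fixed tangent vector, but the empirical barycenter sees it in full. Set
\[
V_n=\Big\|\frac1n\sum_{i=1}^nh(X_i)\Big\|^2+\frac1{n^2}\sum_{i=1}^na^2(X_i).
\]
Then $\E V_n=\sigma^2/n$, and $nV_n$ converges in law to $\|G\|^2+\tau^2$, where $G$ is a centered Gaussian vector in $H$ with the covariance of $h(X)$.

\begin{thm}[Lower bound]\label{thm:lower}
Suppose that $\curv(S)\ge0$, and let $\bs$ be a barycenter of $P\in\PS$. For every $n\ge1$, almost surely,
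\[
d^2(b_n,\bs)\ \ge\ F_{P_n}(\bs)-F_{P_n}(b_n)\ \ge\ V_n.
\]
In particular, $\E d^2(b_n,\bs)\ge\sigma^2/n$.
\end{thm}

In nonnegative curvature, the upper bound of \cite{LPRS} is therefore tight up to the factor $4/k^2$ for each distribution and each sample size. On manifolds, asymptotic expansions already show that positive curvature slows down empirical barycenters \cite{EH,Pen}.

Theorems~\ref{thm:structure} and~\ref{thm:lower} are optimal in the following sense.

\begin{thm}[Realization]\label{thm:real}
Let $(\xi,A)$ be a random element of $\ell^2\times[0,\infty)$ with compact support and $\E\xi=0$. There are a compact geodesic space $S$ with $\curv(S)\ge0$ and a measure $P$ on $S$, with a unique barycenter $\bs$, such that $(h(X),a(X))$ has the law of $(\xi,A)$, up to a linear isometric embedding of $H$ in $\ell^2$. Moreover,
\[
\E\big|n\,d^2(b_n,\bs)-nV_n\big|=O(n^{-1/2}),
\qquad\text{so that}\qquad
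n\,d^2(b_n,\bs)\longrightarrow\|G\|^2+\tau^2\quad\text{in law}.
\]
\end{thm}

The measure of Theorem~\ref{thm:example} corresponds to $\xi=0$ and $A=1$. In that case, $n\,d^2(b_n,\bs)$ converges to the constant $1$.

Finally, we give two conditions that rule out a residual. The hugging function of \cite{LPRS} is defined, for $b\ne\bs$, by
\begin{equation}\label{eq:hug}
k^b_{\bs}(x)\,d^2(b,\bs)=d^2(x,b)-d^2(x,\bs)+2\la\log_{\bs}(x),\log_{\bs}(b)\ra .
\end{equation}
We write $N(S,\eps)$ for the smallest size of an $\eps$-net of $S$.

\begin{thm}\label{thm:criteria}
In the setting of Theorem~\ref{thm:structure}, we have $\tau=0$ under either of the following conditions.
\begin{enumerate}[label=\rm(\arabic*)]
\item $\inf_bk^b_{\bs}(x)>-\infty$ for $P$-almost every $x$.
\item $S$ is compact, $\curv(S)\ge0$, and $\liminf_{\eps\to0}\eps\log N(S,\eps)=0$.
\end{enumerate}
\end{thm}

Condition (1) holds under the hypotheses of all the rate theorems of \cite{LPRS}. Their proofs use flatness only for the logarithms of the sample and for identity \eqref{eq:balance} below, so they remain valid. The space $\D$ satisfies $\log N(\D,\eps)=O(\eps^{-2}\log(1/\eps))$. The critical entropy exponent for flatness thus lies between $1$ and $2$; we do not determine it.

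\section{Geometry at a barycenter}\label{sec:geom}

\subsection{Preliminaries}\label{sec:prelim}

We collect the standard facts that we use, for which \cite{AKP} is a general reference. They hold in any complete geodesic space with $\curv(S)\ge\kappa$, of any dimension. We may assume that $\kappa\le0$.

Geodesics have constant speed and do not branch. The tangent cone $T_pS$ is the completion of the cone of initial velocities of geodesics issuing from $p$. Its tip is denoted by $0$ and its metric by $\|u-w\|$, and
\[
2\la u,w\ra=\|u\|^2+\|w\|^2-\|u-w\|^2=2\|u\|\|w\|\cos\sphericalangle(u,w).
\]
If two geodesics $\gamma,\gamma'$ issuing from $p$ have velocities $u,w$, then $d(\gamma(t),\gamma'(t))/t\to\|u-w\|$ as $t\to0$. The comparison angles $\sphericalangle_p^\kappa(\gamma(s),\gamma'(t))$ increase to $\sphericalangle(u,w)$ as $s,t\downarrow0$. A version of $\log_p$ assigns to each $x$ the velocity of a geodesic $[0,1]\to S$ from $p$ to $x$.

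The condition $\curv(S)\ge0$ means that, for every geodesic $\gamma\colon[0,1]\to S$ from $x$ to $y$ and every $z\in S$,
\begin{equation}\label{eq:cbb}
d^2(z,\gamma(t))\ge(1-t)\,d^2(z,x)+t\,d^2(z,y)-t(1-t)\,d^2(x,y).
\end{equation}
It implies, for any choice of logarithms, that
\begin{equation}\label{eq:hinge}
d(x,y)\le\|\log_p(x)-\log_p(y)\|.
\end{equation}
It also implies the inequality of Lang--Schroeder and Sturm \cite{LS,Stu99}: for weights $c_i\ge0$ with sum $1$,
\begin{equation}\label{eq:lss}
\sum_{i,j}c_ic_j\,d^2(x_i,x_j)\le2\sum_ic_i\,d^2(x_i,z).
\end{equation}
For every $\kappa$, the cone $T_pS$ embeds isometrically in a geodesic space of nonnegative curvature, the ultratangent space. Hence \eqref{eq:lss} always holds in $T_pS$.

The function $\frac12d^2(x,\cdot)$ is $\lambda$-concave along geodesics in the ball $B(p,1)$, with $\lambda\le C_\kappa(1+d(p,x))$. A locally Lipschitz semiconcave function $f$ has a differential $\mathrm d_pf$, which is the continuous extension to $T_pS$ of its right derivatives along geodesics. The first variation inequality states that
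\begin{equation}\label{eq:firstvar}
\mathrm d_p\big(\tfrac12d^2(x,\cdot)\big)(w)\le-\la\log_p(x),w\ra .
\end{equation}
We also use the existence of gradients \cite{AKP}: for such an $f$, there is $u\in T_pS$ with
\begin{equation}\label{eq:grad}
\mathrm d_pf(w)\le\la u,w\ra\quad\text{for all }w\in T_pS,
\qquad\mathrm d_pf(u)=\|u\|^2.
\end{equation}

When $S$ is Polish, the Jankov--von Neumann theorem \cite[Theorem~18.1]{Kec} provides a universally measurable choice of a geodesic between any two points. We fix one, and measurability is understood in this sense. Let $\gamma_x$ be the chosen geodesic from $\bs$ to $x$, and let $v(x)=\log_{\bs}(x)$ be its velocity. The functions $(x,y)\mapsto\la v(x),v(y)\ra$ and $x\mapsto\la v(x),w\ra$ are pointwise limits of measurable functions. No other measurability of $v$ is needed.

\subsection{Balancing}

For bounded measurable $g,g'\colon S\to\R$ and $w\in T_{\bs}S$, define
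\[
\ell_g(w)=\int g(x)\la v(x),w\ra\ud P(x),
\qquad
B(g,g')=\iint g(x)g'(y)\la v(x),v(y)\ra\ud P(x)\ud P(y).
\]
The following form of \eqref{eq:lss} substitutes for linearity.

\begin{lem}\label{lem:cs}
For every bounded measurable $g\ge0$ and all $u,w\in T_{\bs}S$,
\[
\big(\la u,w\ra+\ell_g(w)\big)^2\le\|w\|^2\big(\|u\|^2+2\ell_g(u)+B(g,g)\big).
\]
\end{lem}

\begin{proof}
Take tangent vectors $v_1,\dots,v_m$, and put $L=m^{-1}\sum_i\la v_i,w\ra$ and $K=m^{-2}\sum_{i,j}\la v_i,v_j\ra$. Expanding \eqref{eq:lss} in the tangent cone with $z=tw$ gives $K-2tL+t^2\|w\|^2\ge0$ for $t\ge0$. Now take $z=0$ in \eqref{eq:lss}, and add $w$ to the family with weight $t$ before normalizing. This gives $K+2tL+t^2\|w\|^2\ge0$ for $t\ge0$. Therefore $L^2\le K\|w\|^2$.

Let the $v_i$ be i.i.d., drawn from the measure that gives mass $1$ to $u$ and mass $g(x)\ud P(x)$ to $v(x)$, normalized to be a probability. Taking expectations, we get
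\[
(\E\la v_1,w\ra)^2\le\E L^2\le\|w\|^2\Big(\frac{m-1}{m}\,\E\la v_1,v_2\ra+\frac1m\,\E\|v_1\|^2\Big).
\]
The lemma follows as $m\to\infty$.
\end{proof}

For bounded $g\ge0$, the function $f_g=\frac12\int g(x)\,d^2(x,\cdot)\ud P(x)$ is locally Lipschitz and semiconcave. By \eqref{eq:firstvar} and dominated convergence,
\begin{equation}\label{eq:dfg}
\mathrm d_{\bs}f_g\le-\ell_g.
\end{equation}
Since $\bs$ minimizes $f_1$, we have $\ell_1\le0$, and hence $B(1,1)=\int\ell_1(v(y))\ud P(y)\le0$. Lemma~\ref{lem:cs} with $u=0$ now yields the known identity
\begin{equation}\label{eq:balance}
\int\la v(x),w\ra\ud P(x)=0\qquad\text{for all }w\in T_{\bs}S.
\end{equation}
If $\curv(S)\ge0$, then \eqref{eq:hinge} and \eqref{eq:balance} give the reverse variance inequality of \cite{Oht},
\begin{equation}\label{eq:revvar}
F_P(b)\le F_P(\bs)+d^2(b,\bs)\qquad\text{for all }b\in S.
\end{equation}
We have derived both facts again to make clear that they do not depend on flatness. When $P$ is finitely supported, the separability of $S$ is not used either.

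\subsection{Proof of Theorem~\ref{thm:structure}}

\emph{Step 1: each $\ell_g$ is represented by a tangent vector.}
Assume first that $0\le g\le1$. By \eqref{eq:balance}, we have $\ell_{1-g}=-\ell_g$ and $B(1-g,1-g)=B(g,g)$. By \eqref{eq:dfg},
\[
\mathrm d_{\bs}f_g\le-\ell_g,\qquad\mathrm d_{\bs}f_{1-g}\le\ell_g.
\]
The left-hand sides add up to $\mathrm d_{\bs}f_1\ge0$, so both inequalities are equalities. Let $u$ be the gradient of $f_{1-g}$ at $\bs$. By \eqref{eq:grad}, $\ell_g\le\la u,\cdot\ra$ and $\ell_g(u)=\|u\|^2$. Consequently,
\[
B(g,g)=\int g(y)\,\ell_g(v(y))\ud P(y)\le\int g(y)\la u,v(y)\ra\ud P(y)=\ell_g(u)=\|u\|^2,
\]
and therefore
\[
\|u\|^2+2\ell_{1-g}(u)+B(1-g,1-g)=B(g,g)-\|u\|^2\le0.
\]
Lemma~\ref{lem:cs}, applied to $1-g$, gives $\la u,w\ra=\ell_g(w)$ for every $w$.

Any bounded $g$ reduces to this case after adding a constant and multiplying by a positive number. So there is always $u_g\in T_{\bs}S$ such that
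\begin{equation}\label{eq:ug}
\la u_g,w\ra=\ell_g(w)\qquad\text{for all }w\in T_{\bs}S.
\end{equation}

\emph{Step 2: the space $H$.}
Using \eqref{eq:ug} twice, we find $\la u_g,u_{g'}\ra=B(g,g')$. Thus
\[
\|u_g-u_{g'}\|^2=B(g-g',g-g').
\]
In particular, the symmetric bilinear form $B$ is positive semidefinite. Since $T_{\bs}S$ is complete, the closure $H$ of the set of all $u_g$ is isometric to the Hilbert space obtained from $B$ by quotient and completion. Its origin is the tip and its inner product is the bracket of the cone, so $H\subset\lin_{\bs}S$. It is separable, because $B(g,g)\le\sigma^2\|g\|^2_{L^2(P)}$ and $L^2(P)$ is separable.

By \eqref{eq:ug} and continuity, $\la\cdot,w\ra$ is a linear form on $H$ of norm at most $\|w\|$. Let $\pi(w)\in H$ represent it, and set $h(x)=\pi(v(x))$. The map $h$ is weakly measurable with values in a separable space, hence measurable. We have $\la h(x),v(x)\ra=\|h(x)\|^2$, so that
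\begin{equation}\label{eq:pyth}
a^2(x)=\|v(x)\|^2-\|h(x)\|^2.
\end{equation}
For $u\in H$, we have $\int g\la h,u\ra\ud P=\ell_g(u)=\la u_g,u\ra$. It follows that
\begin{equation}\label{eq:bochner}
u_g=\int g\,h\ud P.
\end{equation}
In particular, $\int h\ud P=u_1=0$.

\emph{Step 3: parts (1) and (2).}
Fix $w\in T_{\bs}S$. By \eqref{eq:ug} and \eqref{eq:bochner}, $\int g\la v,w\ra\ud P=\int g\la h,w\ra\ud P$ for every bounded $g$. This proves (1). Taking $w=v(y)$ and using Fubini's theorem, we get
\[
\la v(x),v(y)\ra=\la h(x),v(y)\ra=\la h(x),h(y)\ra
\]
for $P\otimes P$-almost every $(x,y)$. Together with \eqref{eq:pyth}, this proves (2).

\emph{Step 4: part (3).}
Clearly (i) implies (ii). Suppose that (iii) holds with a separable set $W$. Apply (1) to a countable dense subset of $W$. By continuity, for almost every $x$, the identity in (1) holds for all $w\in W$ at once. The choice $w=v(x)$ gives $\|v(x)\|^2=\|h(x)\|^2$, which is (i).

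To see that (ii) implies (iii), we show that $\lin_{\bs}S$ is always separable. Let $S_0\subset S$ be countable and dense, let $u,u'$ be opposite unit vectors, and let $\eps>0$. Choose geodesics $\gamma,\gamma'$ issuing from $\bs$ whose velocities make angles smaller than $\eps$ with $u$ and $u'$, respectively. For small $t$, we have $\sphericalangle^\kappa_{\bs}(\gamma(t),\gamma'(t))>\pi-2\eps$. Comparison angles are continuous, so $\sphericalangle^\kappa_{\bs}(y,\gamma'(t))>\pi-2\eps$ for some $y\in S_0$. Hence $\sphericalangle(v(y),u')>\pi-3\eps$. The three angles between $u$, $u'$ and $v(y)$ add up to at most $2\pi$, and so $\sphericalangle(v(y),u)<3\eps$. Thus $\lin_{\bs}S$ lies in the closure of the countably many rays spanned by $v(S_0)$. \qed

\subsection{Hugging rules out a residual}

\begin{proof}[Proof of Theorem~\ref{thm:criteria}(1)]
For $C\in\mathbb N$, let $S_C$ be the set of all $x$ with $\inf_bk^b_{\bs}(x)\ge-C$. By Theorem~\ref{thm:structure}(3), it suffices to prove that the restriction of $v$ to each $S_C$ is continuous, since $v(S_C)$ is then separable.

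Continuity at $\bs$ is clear. Let $y\in S_C$ with $r=d(\bs,y)>0$, and let $0<t<1$. As geodesics do not branch, $v(\gamma_y(t))=t\,v(y)$. For $x\in S_C$, formula \eqref{eq:hug} with $b=\gamma_y(t)$ gives
\[
2t\la v(x),v(y)\ra\ge d^2(x,\bs)-d^2(x,\gamma_y(t))-Ct^2r^2.
\]
As $x\to y$, the right-hand side tends to $2tr^2-(1+C)t^2r^2$. Since $t$ is arbitrary, $\liminf_{x\to y}\la v(x),v(y)\ra\ge r^2$. We also have $\|v(x)\|\to r$, so $\|v(x)-v(y)\|\to0$.
\end{proof}

\section{Empirical barycenters in nonnegative curvature}\label{sec:lower}

In this section, $\curv(S)\ge0$. For a finitely supported probability measure $Q$, we write
\[
\Gamma(Q)=F_Q(\bs)-\inf_SF_Q,
\qquad
Q^{(s)}=(1-s)\,\delta_{\bs}+s\,Q\quad(0\le s\le1).
\]
In a Hilbert space, $\Gamma(Q)$ is the squared distance from $\bs$ to the mean of $Q$. In the presence of a residual, we cannot average the logarithms of the sample in a linear subspace of the tangent cone, so we bound $\Gamma(P_n)$ by working in $S$ itself.

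\subsection{A monotonicity formula}

\begin{lem}\label{lem:mono}
The function $s\mapsto\Gamma(Q^{(s)})/s^2$ is nondecreasing on $(0,1]$.
\end{lem}

\begin{proof}
We may replace $S$ by an ultrapower, which is again a complete geodesic space of nonnegative curvature \cite{AKP}. This does not change $\inf F_{Q^{(s)}}$, and a minimizing sequence defines a barycenter $z_s$ of $Q^{(s)}$.

Put $e(b)=F_Q(\bs)-F_Q(b)+d^2(\bs,b)$. Then
\[
\phi(s):=\Gamma(Q^{(s)})=\max_b\,\{s\,e(b)-d^2(\bs,b)\}.
\]
This function is finite, convex and lower semicontinuous on $[0,1]$. Hence it is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Where it is differentiable, $\phi'(s)=e(z_s)$. Inequality \eqref{eq:revvar}, applied to $Q^{(s)}$ at its own barycenter $z_s$, gives $\phi(s)\le d^2(\bs,z_s)$. Therefore
\[
s\,\phi'(s)=\phi(s)+d^2(\bs,z_s)\ge2\phi(s)
\]
for almost every $s$, which proves the lemma.
\end{proof}

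It is thus enough to estimate $\Gamma(Q^{(s)})$ as $s\to0$. We do so with a weighted version of Sturm's inductive mean \cite{Stu03}.

\begin{lem}\label{lem:gain}
Let $\tilde P\in\PS$ satisfy $F_{\tilde P}(b)\le F_{\tilde P}(\bs)+d^2(b,\bs)$ for all $b$. Let $\tilde P_n$ be the empirical measure of an i.i.d.\ sample $Y_1,\dots,Y_n$ from $\tilde P$. Then, for $0<s\le1$,
\[
\E\,\Gamma(\tilde P_n^{(s)})\ge s^2F_{\tilde P}(\bs)/n.
\]
\end{lem}

\begin{proof}
Write $\tilde\sigma^2=F_{\tilde P}(\bs)$. We keep $n$ fixed and let a parameter $M$ tend to infinity. Put $m_0=\bs$, and let $m_k$ be the point at time $1/(M+k)$ on the geodesic from $m_{k-1}$ to $Y_k$. By \eqref{eq:cbb}, for every $z\in S$,
\[
(M+k-1)\,d^2(z,m_{k-1})+d^2(z,Y_k)\le(M+k)\,d^2(z,m_k)+\Big(1-\frac1{M+k}\Big)d^2(m_{k-1},Y_k).
\]
Sum over $k$ and take $z=m_n$. With $Q=\tilde P_n^{(s_M)}$ and $s_M=n/(M+n)$, we obtain
\[
(M+n)\inf_SF_Q\le\sum_{k=1}^n\Big(1-\frac1{M+k}\Big)d^2(m_{k-1},Y_k).
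\]
The triangle inequality gives $d(\bs,m_k)\le(1+M^{-1})\,d(\bs,m_{k-1})+M^{-1}d(\bs,Y_k)$, so that $\E d^2(\bs,m_k)=O(M^{-2})$. Since $Y_k$ is independent of $m_{k-1}$, the hypothesis yields $\E d^2(m_{k-1},Y_k)\le\tilde\sigma^2+O(M^{-2})$. On the other hand, $(M+n)\,\E F_Q(\bs)=n\tilde\sigma^2$. Hence
\[
\frac{\E\,\Gamma(Q)}{s_M^2}\ge\frac{M+n}{n^2}\Big(\frac{n\tilde\sigma^2}{M}-O(M^{-2})\Big)\longrightarrow\frac{\tilde\sigma^2}{n}.
\]
We conclude by Lemma~\ref{lem:mono}.
\end{proof}

\subsection{The almost sure lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first inequality is \eqref{eq:revvar} for $P_n$ at its barycenter $b_n$. It remains to show that $\Gamma(P_n)\ge V_n$ almost surely.

For $0<t<1$, let $Y_i=\gamma_{X_i}(t)$. Let $\tilde P$ be the law of $Y_1$ and $\tilde P_n$ the empirical measure of the $Y_i$, and set $\Gamma_t=\Gamma(\tilde P_n)/t^2$. We record three properties of $\Gamma_t$.

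First, \eqref{eq:cbb} gives, for every $b$,
\[
d^2(\bs,Y_i)-d^2(b,Y_i)\le t\,d^2(\bs,X_i)-(1-t)\,d^2(b,\bs)-t\,d^2(b,X_i).
\]
Averaging over $i$, maximizing over $b$ and using Lemma~\ref{lem:mono}, we get
\begin{equation}\label{eq:p1}
\Gamma_t\le\Gamma(P_n^{(t)})/t^2\le\Gamma(P_n).
\end{equation}

Second, \eqref{eq:hinge} and \eqref{eq:balance} give
\[
F_{\tilde P}(b)\le\int\|v(b)-t\,v(x)\|^2\ud P(x)=t^2\sigma^2+d^2(b,\bs).
\]
So Lemma~\ref{lem:gain} applies, and
\begin{equation}\label{eq:p2}
\E\,\Gamma_t\ge\sigma^2/n.
\end{equation}

Third, \eqref{eq:lss} bounds $\inf F_{\tilde P_n}$ from below, whence
\begin{equation}\label{eq:p3}
\Gamma_t\le K_t:=\frac1{n^2}\sum_{i,j}\frac{d^2(\bs,Y_i)+d^2(\bs,Y_j)-d^2(Y_i,Y_j)}{2t^2}.
\end{equation}
As $t\to0$, we have $K_t\to n^{-2}\sum_{i,j}\la v(X_i),v(X_j)\ra$, which equals $V_n$ almost surely by \eqref{eq:gram}. The convergence also holds in $L^1$, because $|K_t|\le F_{P_n}(\bs)$. By \eqref{eq:p2} and \eqref{eq:p3},
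\[
\E|K_t-\Gamma_t|\le\E K_t-\sigma^2/n\longrightarrow\E V_n-\sigma^2/n=0.
\]
Thus $\Gamma_t\to V_n$ in $L^1$, and \eqref{eq:p1} completes the proof.
\end{proof}

\subsection{Small entropy rules out a residual}

We now compare Lemma~\ref{lem:gain} with an upper bound that involves only the Hilbert component.

\begin{proof}[Proof of Theorem~\ref{thm:criteria}(2)]
Let $\Delta$ be the diameter of $S$, and put $R_b(x)=\|v(x)-v(b)\|^2-d^2(x,b)$. By \eqref{eq:hinge}, the triangle inequality and \eqref{eq:balance},
\[
0\le R_b\le4\Delta\,d(b,\bs),
\qquad
\int R_b\ud P=\sigma^2+d^2(b,\bs)-F_P(b)\le d^2(b,\bs).
\]
Fix an $\eps$-net $\mathcal N$ of size $N=N(S,\eps)$, and let
\[
W=\max_{b\in\mathcal N\setminus\{\bs\}}\frac{\big(\int R_b\ud P_n-2d^2(b,\bs)\big)_+}{2\,d(b,\bs)}.
\]
For i.i.d.\ variables $Z_i\in[0,1]$, we have $\E\exp(\sum_iZ_i)\le\exp(2n\E Z_1)$. Applying this to $Z_i=R_b(X_i)/(4\Delta\,d(b,\bs))$, we find that $\mathbb P(W>2\Delta u/n)\le Ne^{-u}$ for $u>0$. Hence $(\E W^2)^{1/2}\le C\Delta(1+\log N)/n$ for a universal constant $C$.

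Fix $0<s<1/2$, and let $Q=P_n^{(s)}$ and $\bar h=\int h\ud P_n$. By Theorem~\ref{thm:structure}(1), almost surely, every $b\in\mathcal N$ satisfies
\begin{align*}
F_Q(\bs)-F_Q(b)&=2s\la\bar h,v(b)\ra+s\int R_b\ud P_n-d^2(b,\bs)\\
&\le2s\,(\|\bar h\|+W)\,d(b,\bs)-(1-2s)\,d^2(b,\bs)
\le\frac{s^2(\|\bar h\|+W)^2}{1-2s}.
\end{align*}
Applying \eqref{eq:revvar} at a barycenter of $Q$ shows that $\min_{\mathcal N}F_Q\le\inf_SF_Q+\eps^2$. Moreover, $\E\|\bar h\|^2=(\sigma^2-\tau^2)/n$. Lemma~\ref{lem:gain} therefore gives
\[
\sigma^2\le\frac n{s^2}\,\E\,\Gamma(Q)\le\frac1{1-2s}\Big(\sqrt{\sigma^2-\tau^2}+\frac{C\Delta(1+\log N)}{\sqrt n}\Big)^2+\frac{n\eps^2}{s^2}.
\]
Take $n=\lceil(1+\log N)/\eps\rceil$, and let $\eps\to0$ along a sequence for which $\eps\log N\to0$. We get $(1-2s)\sigma^2\le\sigma^2-\tau^2$. Letting $s\to0$ shows that $\tau=0$.
\end{proof}

\section{A compact space with corners}\label{sec:example}

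Our example is a space of persistence diagrams, whose metric is a discrete relative of the transport distance of Figalli and Gigli \cite{FG}. Such spaces are known to have nonnegative curvature \cite{TMMH,CGGM}, and the directions at the empty diagram are studied in \cite{CGGM}. These spaces are not locally compact. Two choices adapt them to our purpose. We bound the sum of the heights of a diagram, which gives a compact space that is still geodesic. We also let the positions range over a cube of dimension three, which makes the empty diagram a barycenter. All the properties that we need are proved below.

\subsection{The space of diagrams}

Let $\Omega=[0,7]^3$. A \emph{diagram} is a finite or countable multiset $p=\{(x_j,t_j)\}$ of points of $\Omega\times(0,1]$ such that
\[
\sum_jt_j\le1.
\]
We call $t_j$ the height of the point $(x_j,t_j)$, and we put $r^2(p)=\sum_jt_j^2$. Let $\D$ be the set of all diagrams, $o$ the empty diagram, and $[x,t]$ the diagram with the single point $(x,t)$. For $0\le s\le1$, let $sp$ be the diagram $p$ with its heights multiplied by $s$. Points of height zero are always discarded.

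A \emph{matching} between $p=\{(x_j,t_j)\}$ and $q=\{(y_k,s_k)\}$ is a partial bijection $M$ between their index sets. A matched pair costs its squared Euclidean distance in $\R^4$, and an unmatched point costs its squared height. The total cost is
\begin{equation}\label{eq:cost}
r^2(p)+r^2(q)-\sum_{(j,k)\in M}\big(2t_js_k-|x_j-y_k|^2\big).
\end{equation}
Let $d^2(p,q)$ be the infimum of this cost. In particular, $d(o,p)=r(p)$.

The infimum is attained. Indeed, it is unchanged if each term of the sum is replaced by its positive part, because pairs with a negative term may be unmatched. Since $\sum_{j,k}t_js_k\le1$, the modified sum is continuous on the set of matchings, which is compact in the product topology. It follows that $d(p,q)=0$ only if $p=q$.

\begin{prop}\label{prop:D}
The space $(\D,d)$ is a compact geodesic space with $\curv(\D)\ge0$. Moreover, $\log N(\D,\eps)=O(\eps^{-2}\log(1/\eps))$.
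\end{prop}

\begin{proof}
We first show that, given $p,q_1,q_2,q_3\in\D$, there are vectors $\tilde q_1,\tilde q_2,\tilde q_3$ in a Hilbert space such that
\begin{equation}\label{eq:lift}
|\tilde q_i|=d(p,q_i),\qquad|\tilde q_i-\tilde q_{i'}|\ge d(q_i,q_{i'}).
\end{equation}
Let $J$ and $J_i$ be the index sets of $p$ and $q_i$, and match $p$ optimally with each $q_i$. We work in $\ell^2(J;\R^4)\oplus\bigoplus_i\ell^2(J_i)$. For $j\in J$, the $j$th coordinate of $\tilde q_i$ is $z-(x_j,t_j)$, where $z$ is the partner of $(x_j,t_j)$ in $q_i$, or $z=(x_j,0)$ if there is none. The component of $\tilde q_i$ in $\ell^2(J_i)$ lists the heights of the unmatched points of $q_i$. All other coordinates vanish.

The equality in \eqref{eq:lift} is clear. For the inequality, match two points of $q_i$ and $q_{i'}$ whenever they have the same partner in $p$. This matching costs at most $|\tilde q_i-\tilde q_{i'}|^2$, because a point of height $t$ is at distance at least $t$ from $(x_j,0)$.

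The triangle inequality follows from \eqref{eq:lift}. To construct a geodesic from $p$ to $q$, take an optimal matching. Move the matched points along segments, and multiply the heights of the unmatched points of $p$ and $q$ by $1-s$ and $s$, respectively. The total height is affine in $s$, so this defines a path $\gamma$ in $\D$. The natural matchings show that $d(\gamma(s),\gamma(s'))\le|s-s'|\,d(p,q)$, so $\gamma$ is a geodesic.

Now let $\gamma$ be any geodesic from $q_1$ to $q_2$, let $q_3\in\D$, and apply \eqref{eq:lift} with $p=\gamma(t)$. Then $|\tilde q_1-\tilde q_2|\ge d(q_1,q_2)=|\tilde q_1|+|\tilde q_2|$. Equality must hold, and so $(1-t)\tilde q_1+t\tilde q_2=0$. Hence
\[
d^2(q_3,p)=|\tilde q_3|^2=(1-t)|\tilde q_3-\tilde q_1|^2+t\,|\tilde q_3-\tilde q_2|^2-t(1-t)\,d^2(q_1,q_2),
\]
and \eqref{eq:cbb} follows from \eqref{eq:lift}.

Finally, consider the sequences $(x_j,t_j)_{j\ge1}$ in $\Omega\times[0,1]$ with $t_1\ge t_2\ge\cdots$ and $\sum_jt_j\le1$. They form a compact set in the product topology, which maps onto $\D$. For such a sequence, $\sum_{j>k}t_j^2\le1/k$. If $p$ and $q$ are the images of $(x_j,t_j)$ and $(y_j,s_j)$, then
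\[
d^2(p,q)\le\sum_{j\le k}\big(|x_j-y_j|^2+(t_j-s_j)^2\big)+\frac2k
\]
for every $k$. The map is therefore continuous, and $\D$ is compact. Taking $k$ of order $\eps^{-2}$, and rounding the first $k$ points down to a grid of mesh of order $\eps^2$, gives the entropy bound.
\end{proof}

\subsection{Tangent cones}

\begin{proof}[Proof of Theorem~\ref{thm:example}(1)]
Fix $p=\{(x_j,t_j)\}$, and consider the compact set
\[
E=\{x\in\Omega:\ |x-x_j|^2\ge2t_j\text{ for all }j\}.
\]
Its complement in $\Omega$ has volume at most $\frac{4\pi}3\sum_j(2t_j)^{3/2}<12$, so $E$ has positive volume. For $x\in E$, formula \eqref{eq:cost} shows that the empty matching between $p$ and $[x,1]$ is optimal. The corresponding geodesic is
\[
c_x(s)=(1-s)p\cup[x,s].
\]
Let $w_x\in T_p\D$ be its velocity. Its norm is $\rho=(1+r^2(p))^{1/2}$.

Let $x\ne y$ be points of $E$, and consider a matching between $c_x(s)$ and $c_y(s)$. If the point $(x,s)$ is unmatched, it costs $s^2$. If it is matched with a point of $(1-s)p$, the pair costs
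\[
|x-x_j|^2+(s-(1-s)t_j)^2\ge2t_j+s^2-2t_j=s^2.
\]
The same is true of $(y,s)$. If these two points are matched with each other, the pair costs $|x-y|^2$. Hence
\[
d^2(c_x(s),c_y(s))=\min\{2s^2,|x-y|^2\}.
\]
Letting $s\to0$, we obtain
\begin{equation}\label{eq:sep}
\|w_x-w_y\|=\sqrt2\qquad\text{for all distinct }x,y\in E.
\end{equation}
So $T_p\D$ is not separable.

Since geodesics do not branch, every version of the logarithm satisfies $\log_p(c_x(1/2))=w_x/2$. The map $x\mapsto c_x(1/2)$ is continuous. By \eqref{eq:sep}, every subset of $\{w_x/2:x\in E\}$ is closed. If $\log_p$ were Borel, then every subset of $E$ would be Borel, which is false.

It remains to see that $T_p\D$ is not a Hilbert space. Let $\gamma$ be a geodesic issuing from $p$, with velocity $w$. Leaving $(x,s)$ unmatched gives, for small $s$,
\[
d^2(\gamma(s),c_x(s))\le d^2(\gamma(s),(1-s)p)+s^2\le s^2(\|w\|+r(p))^2+s^2.
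\]
By density, $\|w-w_x\|^2\le(\|w\|+r(p))^2+1$ for all $w\in T_p\D$. When $\|w\|=\rho$, the right-hand side equals $2\rho^2+2\rho\,r(p)$, which is smaller than $4\rho^2$. Thus $w_x$ has no opposite. In a Hilbert space, its reflection through the tip would be one.
\end{proof}

\subsection{Barycenters}

Let $U$ be uniform on $\Omega$, and let $A$ be a random variable in $[0,1]$ independent of $U$. By \eqref{eq:cost}, for every $q=\{(y_j,s_j)\}\in\D$,
\begin{equation}\label{eq:single}
d^2(q,[U,A])-d^2(o,[U,A])=r^2(q)-\max_j\big(2As_j-|U-y_j|^2\big)_+ .
\end{equation}
For $0<s\le1$, we have
\[
\int_{\R^3}(2s-|x|^2)_+\ud x=\frac{8\pi}{15}(2s)^{5/2}\le10s^2.
\]
Bounding the maximum in \eqref{eq:single} by a sum, we deduce that
\begin{equation}\label{eq:varineq}
\E d^2(q,[U,A])-\E d^2(o,[U,A])\ge\Big(1-\frac{10}{343}\Big)r^2(q)\ge\frac{33}{34}\,d^2(q,o).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:example}(2)]
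Let $P$ be the law of $[U,1]$. Its support is $\{[x,1]:x\in\Omega\}$. By \eqref{eq:varineq}, its unique barycenter is $o$, and the stated inequality holds.

The only geodesic from $o$ to $[x,1]$ is $s\mapsto[x,s]$. Indeed, if $r(q)=s$ and $d(q,[x,1])=1-s$, then $\max_j(2s_j-|x-y_j|^2)=2s$, which forces $q=[x,s]$. By \eqref{eq:sep} with $p=o$, the vectors $\log_o([x,1])$ are orthonormal.

The empty matching shows that $d^2(p,q)\le r^2(p)+r^2(q)$. Hence $\|u-w\|^2\le\|u\|^2+\|w\|^2$ for all $u,w\in T_o\D$. If $u\colon\R\to T_o\D$ were an isometric embedding, we would have
\[
4t^2=\|u(t)-u(-t)\|^2\le2\,(t+\|u(0)\|)^2
\]
for all $t>0$, which is impossible.
\end{proof}

The computation leading to \eqref{eq:varineq} also shows that $o$ remains the unique barycenter of every probability measure whose density with respect to $P$ is at most $30$. This resembles the stickiness of barycenters at singular points of nonpositively curved spaces \cite{Hotz}. By Theorem~\ref{thm:lower}, however, the empirical barycenter is almost surely different from $o$.

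\begin{proof}[Proof of Theorem~\ref{thm:real}]
After rescaling, we may assume that $A\le1$. Let $\mathcal C\subset\ell^2$ be the closed convex hull of the support of $\xi$. It is compact and contains $0$. The Euclidean product $S=\mathcal C\times\D$ is a compact geodesic space of nonnegative curvature. Let $P$ be the law of $X=(\xi,[U,A])$, where $U$ is uniform on $\Omega$ and independent of $(\xi,A)$. By \eqref{eq:varineq}, the unique barycenter of $P$ is $\bs=(0,o)$.

\emph{The two components.}
Almost surely $U_1\ne U_2$, and then $\la v(X_1),v(X_2)\ra=\la\xi_1,\xi_2\ra$. It follows that the map $u_g\mapsto\E[g(X)\xi]$ extends to a linear isometric embedding $\iota\colon H\to\ell^2$. By \eqref{eq:bochner}, $\E[g(X)\,\iota h(X)]=\E[g(X)\xi]$ for every bounded $g$. So $\iota h(X)=\xi$ almost surely, and $a(X)=A$ by \eqref{eq:pyth}.

\emph{The empirical barycenter.}
We have $b_n=(\bar\xi,q)$, where $\bar\xi$ is the average of the $\xi_i$ and $q=\{(y_j,s_j)\}$ is a barycenter of the diagrams $[U_i,A_i]$. Thus
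\[
n\,d^2(b_n,\bs)-nV_n=n\,r^2(q)-\frac1n\sum_iA_i^2.
\]
This quantity is nonnegative by Theorem~\ref{thm:lower}, so it remains to bound its expectation.

Whenever the maximum in \eqref{eq:single} is positive for the $i$th observation, assign $i$ to one index $j$ that attains it. This defines disjoint clusters $I_j\subset\{1,\dots,n\}$. Put $\alpha_j=n^{-1}\sum_{i\in I_j}A_i$. In passing from $o$ to $q$, the empirical variance functional on $\D$ decreases by
\begin{equation}\label{eq:cluster}
\sum_j\Big(2\alpha_js_j-s_j^2-\frac1n\sum_{i\in I_j}|U_i-y_j|^2\Big).
\end{equation}
For any other diagram and any assignment of disjoint clusters to its points, the same expression is a lower bound for the decrease.

Since $\sum_j\alpha_j\le1$, we may replace all the heights $s_j$ by $\alpha_j$. The optimality of $q$ therefore forces $s_j=\alpha_j$. We may also replace the $j$th point by the points $(U_i,A_i/n)$, $i\in I_j$, which have the same total height. Comparing the two values of \eqref{eq:cluster}, and writing $k=|I_j|$, we find that
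\[
\sum_{i\in I_j}|U_i-y_j|^2\le n\alpha_j^2-\frac1n\sum_{i\in I_j}A_i^2\le\frac{k(k-1)}n .
\]
Since $k^{-1}\sum_{i,i'\in I_j}|U_i-U_{i'}|^2\le2\sum_{i\in I_j}|U_i-y_j|^2$, each nonempty cluster $I=I_j$ contains an index $i_0$ such that
\begin{equation}\label{eq:tight}
\sum_{i\in I}|U_i-U_{i_0}|^2\le\frac{2k(k-1)}n .
\end{equation}
Let $N_k$ be the number of all pairs $(I,i_0)$ with $i_0\in I\subset\{1,\dots,n\}$ and $|I|=k$ that satisfy \eqref{eq:tight}. Then
\[
n\,r^2(q)-\frac1n\sum_iA_i^2\le\frac1n\sum_{k=2}^nk^2N_k .
\]

Fix a pair $(I,i_0)$ with $|I|=k\ge2$. For $\lambda>0$ and $x\in\Omega$, we have $\E e^{-\lambda|U-x|^2}\le7^{-3}(\pi/\lambda)^{3/2}$. Condition on $U_{i_0}$, and apply the exponential Markov inequality with $\lambda=n/(2k)$. This shows that \eqref{eq:tight} has probability at most
\[
\big(e\,7^{-3}(2\pi k/n)^{3/2}\big)^{k-1}.
\]
The number of pairs is $n\binom{n-1}{k-1}\le n(en/k)^{k-1}$, and $e^2(2\pi)^{3/2}7^{-3}<1/2$. Hence $\E N_k\le n\big(\frac12\sqrt{k/n}\big)^{k-1}$, and
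\[
\E\big|n\,d^2(b_n,\bs)-nV_n\big|\le\frac1{\sqrt n}\sum_{k\ge2}k^{5/2}\,2^{1-k}.
\]
The limit law follows from the central limit theorem in $H$ and the law of large numbers.
\end{proof}

\end{document}
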